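# The Worst-Case Error of Single-Split Stability Selection in *k*-means Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract** Clustering stability selects the number of clusters by asking which clustering changes least when the data are resampled. For *k*-means, under regularity conditions, Shamir and Tishby proved that an estimator based on a single split of the sample prefers a model that is $R>3$ times more unstable with limiting probability at most $(0.3+3\log R)/R$. We determine how far this guarantee can be improved under the same conditions. For all $R$ above an absolute constant, which we do not compute, the worst case of the limiting probability is exactly $\frac2\pi\arcsin\frac1R$, and it is approached by smooth distributions in the plane. For every $R>1$ it lies between this value and $\pi/(2R)$. The arcsine formula fails near $R=1$, where the worst case is $1-(R-1)^{1+o(1)}$. With $J$ competing models the worst case has order $\min\{1,J/R\}$, and it can equal one already for $J=2$. The proofs rest on a characterization, up to scaling and approximation, of the joint limit laws of instability across $k$, and on a sharp inequality comparing two $L_1$ seminorms of one Gaussian vector.

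**Keywords** Clustering, Model Selection, Stability, Gaussian Inequalities, Zonoids

## 1 Introduction

A common way to choose the number of clusters $k$ is to cluster two subsamples of the data, measure how much the results disagree, and keep the value of $k$ with the least disagreement. The theory of this procedure began with a difficulty. When the population objective has a unique minimizer, the disagreement tends to zero whether or not $k$ suits the data (Ben-David et al. 2006, 2007).

Shamir and Tishby (2010) showed that information survives at a finer scale. For subsamples of size $m$, the disagreement of *k*-means multiplied by $\sqrt m$ has a limit law that depends on $k$. The mean of this law is the asymptotic instability of the model. They also quantified what a single split of the sample reveals about these means. If one model is $R>3$ times more unstable than another, the limiting probability of ranking the two incorrectly is at most

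$$\frac{0.3+3\log R}{R}. \tag{1}$$

The limit theory extends to other clustering methods (Shamir and Tishby 2008), and averaging over a growing number of independent pairs of samples recovers the means (see von Luxburg 2010). Ben-David and von Luxburg (2008) studied the relation of instability to cluster boundaries and the lack of uniform convergence rates. For the single-split estimator, however, we know of neither an improvement of (1) nor a lower bound to compare it with.

This paper supplies both. Under the assumptions behind (1), the best possible bound is $\frac2\pi\arcsin\frac1R$ for all sufficiently large $R$. The same expression is within a factor $\pi^2/4$ of the best bound for every $R>1$. We also find the exponent with which the worst-case error approaches one as $R\downarrow1$, and the order of the worst-case error when there are several competitors.

The proof of (1) treats the two models separately, by comparing each with a fixed threshold. A sharp answer requires their joint law. We show that the possible joint laws are, up to scaling and approximation, all families of $L_1$ seminorms of a common Gaussian vector. The statistical question thus becomes a geometric one: how often can a seminorm with a large mean fall below a seminorm with a small mean?

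Two special cases of this question have been studied. For absolute values of two linear forms, Krishnapur and Sarkar (2016) bound the probability by $2/R$, as the starting point of their work on relative anti-concentration. When the smaller seminorm is replaced by a constant, the question concerns small ball probabilities, which are controlled by the S-inequality of Latała and Oleszkiewicz (1999). In our problem both seminorms are random and they may be dependent. The extremal pair is in fact dependent.

Sec. 2 fixes the setting, and Sec. 3 states the main results. Sec. 4 describes the extremal example, and Sec. 5 treats several competitors. The proofs are in Sec. 6, and Sec. 7 concludes.

## 2 Problem Setting and Notation

Let $\mathscr D$ be a distribution on $\mathbb R^n$ with density $p$. For centroids $\mathbf c=(\mathbf c_1,\dots,\mathbf c_k)$, the *k*-means objective is $W_k(\mathbf c)=\int p(x)\min_i\|x-\mathbf c_i\|^2dx$. We consider finitely many values $k\ge2$, with a clustering algorithm for each. We call the setting *admissible* if it satisfies the assumptions of Shamir and Tishby (2010):

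- The density $p$ is bounded and continuous, has finite variance, and satisfies $p(x)\le \bar p(\|x\|)$ for a bounded decreasing function $\bar p$ with $\int_0^\infty r^n\bar p(r)\,dr<\infty$.
- For each $k$, the algorithm returns centroids that are the empirical means of their own clusters. With consistent labels, these converge in probability to a fixed local minimizer $\mu=\mu^k$ of $W_k$ with distinct centroids.
- The Hessian $\Gamma_k$ of $W_k$ at $\mu^k$ is positive definite, and the covariance matrix of each cluster is nonsingular.

Our examples belong to a smaller class. We call $\mathscr D$ *$K$-regular* if its density is smooth and compactly supported and, for each $2\le k\le K$, the function $W_k$ has a unique global minimizer up to labels, with positive definite Hessian. Exact empirical minimization is then admissible (Pollard 1981). So is any version of the usual *k*-means iteration whose output converges to the global minimizer.

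The *single-split estimator* divides an i.i.d. sample of size $3m$ into three parts of size $m$. It clusters the first two parts, obtaining centroids $\mathbf c$ and $\mathbf c'$. Its value $\hat\theta_k$ is the fraction of the third part that $\mathbf c$ and $\mathbf c'$ label differently. The same split is used for every $k$.

Let $C_i$ be the Voronoi cells of $\mu=\mu^k$ and $F_{ij}$ the faces between them. For $v=(v_1,\dots,v_k)\in\mathbb R^{nk}$, put

$$s_k(v)=\sum_{i<j}\int_{F_{ij}}\frac{p(x)}{\|\mu_i-\mu_j\|}\,\big|(\mu_i-x)\cdot v_i+(x-\mu_j)\cdot v_j\big|\,dx .$$

Let $\psi_k(x)\in\mathbb R^{nk}$ have blocks $2(x-\mu_i)\mathbf 1\{x\in C_i\}$. We use two known expansions, valid in every admissible setting. For a sample $x_1,\dots,x_m$,

$$\sqrt m(\mathbf c-\mu)=\Gamma_k^{-1}\frac1{\sqrt m}\sum_{j=1}^m\psi_k(x_j)+o_p(1), \tag{2}$$

and for two independent samples,

$$\sqrt m\,\mathscr D\{x:\ \mathbf c\text{ and }\mathbf c'\text{ label }x\text{ differently}\}=s_k\big(\sqrt m(\mathbf c-\mathbf c')\big)+o_p(1). \tag{3}$$

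The first is Theorem 3.3.1 of van der Vaart and Wellner (1996), whose hypotheses are verified in the appendix of Shamir and Tishby (2010). The second is Lemma 4 and Eqs. (27)–(28) of the latter paper.

Let $(Z_k)_k$ be a centered Gaussian vector with the same covariance as $(\psi_k(x))_k$ for $x\sim\mathscr D$. Define

$$L_k=\sqrt2\,s_k(\Gamma_k^{-1}Z_k),\qquad \mathrm{instab}_k=\mathbb EL_k .$$

The quantity we study is

$$\mathrm{err}(R)=\sup\ \limsup_{m\to\infty}\ \Pr\big(\hat\theta_{k_s}\ge\hat\theta_{k_u}\big).$$

The supremum is over all dimensions, all pairs $k_s\ne k_u$, and all admissible settings with $\mathrm{instab}_{k_u}>0$ and $\mathrm{instab}_{k_u}\ge R\cdot\mathrm{instab}_{k_s}$. Theorem 2 of Shamir and Tishby (2010) says that $\mathrm{err}(R)$ is at most (1) for $R>3$.

An *$L_1$ seminorm* on $\mathbb R^d$ is a function $N(v)=\int|a\cdot v|\,d\nu(a)$, where $\nu$ is a measure with $\int\|a\|\,d\nu<\infty$. One may always take $\nu$ to be a finite measure on the unit sphere. These functions are the support functions of centered zonoids, and every seminorm on $\mathbb R^2$ is one of them (Schneider 2014, Sec. 3.5).

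Throughout, $G$ is a standard Gaussian vector and $\kappa=\sqrt{2/\pi}$. We write $\mathbb EN$ for $\mathbb EN(G)$. If $\nu$ lives on the sphere, then $\mathbb EN$ is $\kappa$ times its total mass.

## 3 The Worst-Case Error

We first identify the joint laws that can occur. Call a nonnegative random vector $(Y_2,\dots,Y_K)$ *attainable in $\mathbb R^n$* if it is a limit, in distribution and together with its mean, of vectors $\lambda\cdot(L_2,\dots,L_K)$. Here the scalars $\lambda>0$ may vary along the sequence, and each $(L_k)$ comes from the global minimizers of a $K$-regular distribution on $\mathbb R^n$.

**Theorem 1**

(a) *In every admissible setting, $(\sqrt m\,\hat\theta_k)_k$ converges in distribution to $(L_k)_k$. This limit has the law of $(N_k(G))_k$ for some $L_1$ seminorms $N_k$ on a common finite-dimensional space.*

(b) *Conversely, for arbitrary $L_1$ seminorms $N_2,\dots,N_K$ on $\mathbb R^d$, the vector $(N_2(G),\dots,N_K(G))$ is attainable in $\mathbb R^{d+1}$.*

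Thus, when the dimension is unrestricted, the fact that several clusterings come from one distribution places no further constraint on their relative instabilities. What remains is a question about Gaussian measure.

**Theorem 2** *Let $U$ and $S$ be $L_1$ seminorms on $\mathbb R^d$ with $\mathbb EU>0$, and let $s=\mathbb ES/\mathbb EU$.*

(a) *We have $\Pr(U(G)\le S(G))\le\frac\pi2\,s$.*

(b) *There is an absolute constant $s_0>0$, independent of $d$, such that if $s\le s_0$ then*

$$\Pr\big(U(G)\le S(G)\big)\le\frac2\pi\arcsin s .$$

Part (b) is sharp for each such $s$, as Sec. 4 shows. Combining the two theorems gives the main result.

**Theorem 3**

(a) *For every $R>1$,*

$$\frac2\pi\arcsin\frac1R\ \le\ \mathrm{err}(R)\ \le\ \frac{\pi}{2R}.$$

*For any prescribed distinct $k_s,k_u\ge2$, the lower bound is approached by $\max\{k_s,k_u\}$-regular distributions on $\mathbb R^2$.*

(b) *There is an absolute constant $R_0$ such that*

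$$\mathrm{err}(R)=\frac2\pi\arcsin\frac1R\qquad\text{for all }R\ge R_0 .$$

(c) *As $R\downarrow1$, we have $1-\mathrm{err}(R)=(R-1)^{1+o(1)}$.*

Since $1-\frac2\pi\arcsin\frac1R$ has order $\sqrt{R-1}$ near $R=1$, part (c) shows that some restriction on $R$ is necessary in (b). The constant $R_0$ produced by our proof is very large. For moderate $R$, the useful statement is (a). For example, (1) guarantees a limiting error of 5% only from about $R=360$. Part (a) shows that $R=32$ suffices, and that no $R\le12.7$ does.

## 4 The Extremal Example

Let $g,h$ be independent standard normal variables. The obvious candidate for a worst case is $U=|g|$ and $S=|h|/R$, which gives error $\frac2\pi\arctan\frac1R$. Dependence does more harm. For $\sigma>0$, take

$$U=\tfrac12|g+\sigma h|+\tfrac12|g-\sigma h|=\max\{|g|,\sigma|h|\},\qquad S=\sigma|h| .$$

Then $s=\sigma/\sqrt{1+\sigma^2}$, and

$$\Pr(U\le S)=\Pr(|g|\le\sigma|h|)=\tfrac2\pi\arctan\sigma=\tfrac2\pi\arcsin s .$$

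The ties in this example become strict errors when $S$ is enlarged slightly.

This pair has a simple meaning for clustering in the plane. Place well separated groups of points along the horizontal axis, so that all cluster boundaries are vertical lines. Let one group be much wider than the others. The sampling noise in its vertical coordinate, $h$, tilts the first boundary of both models at once. The horizontal noise shifts the first boundary of the unstable model by $g$.

Now put a little mass at two points of the unstable model's boundary, symmetrically above and below the axis. This mass registers the displacements $g\pm\sigma h$. Put a much smaller mass on the stable model's boundary, so far from the axis that it registers essentially only the tilt. The two instabilities are then close to a common multiple of $U$ and $S$. Lemma 1 makes this construction precise.

## 5 A Negative Result for Several Candidates

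In practice the most stable model must beat more than one competitor. Define $\mathrm{err}_J(R)$ as the supremum of

$$\limsup_{m\to\infty}\Pr\Big(\min_{1\le i\le J}\hat\theta_{k_i}\le\hat\theta_{k_s}\Big)$$

over admissible settings in which each of the $J$ competitors $k_i$ has positive instability, at least $R\cdot\mathrm{instab}_{k_s}$.

**Theorem 4** *For $J\ge2$ and $R>1$,*

$$\min\Big\{1,\frac{4J}{\pi^2R}\Big\}\ \le\ \mathrm{err}_J(R)\ \le\ \min\Big\{1,\frac{\pi J}{2R}\Big\}.$$

*Moreover, $\mathrm{err}_J(R)=1$ whenever $R<\frac1J+\frac2\pi\cot\frac{\pi}{2J}$. The lower bounds are approached by $(J+2)$-regular distributions on $\mathbb R^3$, with candidates $2,\dots,J+2$ and any prescribed $k_s$ among them.*

For $J=2$ the threshold is $\frac12+\frac2\pi>1.13$. So with only the candidates $2,3,4$, the single-split estimator can miss the most stable model with limiting probability arbitrarily close to one. For large $J$, this can happen even when every competitor is $0.4J$ times more unstable.

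## 6 Proofs

### 6.1 Proof of Thm. 1

For part (a), Eq. (2) and the multivariate central limit theorem show that the vectors $\sqrt m(\mathbf c-\mathbf c')$ converge, jointly over $k$, to $(\sqrt2\,\Gamma_k^{-1}Z_k)_k$. By Eq. (3), the scaled disagreement probabilities converge jointly to $(L_k)_k$.

Conditionally on the first two subsamples, $m\hat\theta_k$ is binomial, with success probability equal to the disagreement probability. The conditional variance of $\sqrt m\,\hat\theta_k$ is therefore at most that probability, which is $o_p(1)$. Hence $(\sqrt m\,\hat\theta_k)_k$ has the same limit. Finally, $(Z_k)_k$ is a linear image of a standard Gaussian vector, and each $s_k$ is an $L_1$ seminorm. This proves (a).

For nonnegative vectors, convergence in distribution together with the means is convergence in the Wasserstein-1 metric. A limit of attainable vectors in this sense is therefore attainable. Part (b) rests on the following construction.

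**Lemma 1** *Fix $K\ge2$ and $d\ge1$. There is a centered Gaussian vector $(\xi_2,\dots,\xi_K)$ with unit variances, independent of $G\in\mathbb R^d$, with the following property. For all finitely supported measures $\nu_2,\dots,\nu_K$ on $\mathbb R^d$, the vector*

$$\Big(\int|\xi_k+a\cdot G|\,d\nu_k(a)\Big)_{k=2}^K$$

*is attainable in $\mathbb R^{d+1}$.*

*Proof* Write points as $x=(x_0,x')\in\mathbb R\times\mathbb R^d$.

*An atomic distribution.* Put equal masses at $(4^j,0)$ for $j=1,\dots,K+1$. Fix $k$, and let $r=K+2-k\ge2$. Merging the first $r$ atoms and keeping the other $k-1$ separate gives a sum of squares below $2\cdot16^r$. Any other partition into at most $k$ groups joins some atom with $j>r$ to another atom. Its sum of squares is at least $(4^{r+1}-4^r)^2/2=4.5\cdot16^r$. The first partition therefore gives the unique optimal centroids $\mu^k$, which we number from left to right.

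The boundary between the first two cells is a hyperplane $x_0=b_k$ with $2\cdot4^r<b_k<2.5\cdot4^r$. All other boundaries have the form $x_0=2.5\cdot4^j$. In particular, the hyperplane $x_0=b_k$ is not a boundary for any other value of $k$.

*Smoothing.* Fix a smooth rotation-invariant density on the unit ball. Replace the first atom by a copy of it with radius $\eta$, and every other atom by a copy with radius $\eta^2$. Call the resulting distribution $\mathscr D_\eta$, with density $p_\eta$.

Global minimizers lie in the convex hull of the support, and the objectives converge uniformly on compact sets as $\eta\to0$. So all global minimizers tend to $\mu^k$. For small $\eta$ and centroids near $\mu^k$, every bump lies inside one cell. There the objective is a strictly convex quadratic minimized at $\mu^k$, whose Hessian has diagonal blocks $2\mathscr D_\eta(C_i)\,\mathrm{Id}$. Hence $\mu^k$ is the unique global minimizer for $\mathscr D_\eta$.

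*Adding mass on the boundaries.* Let $\alpha_k,w_k>0$ be constants, chosen below. For each atom $a$ of $\nu_k$, take a smooth function $\varphi_{k,a}\ge0$ supported within distance $\eta$ of $(b_k,\alpha_ka/\eta)$. Normalize it to have integral $w_k\nu_k(\{a\})$ over the hyperplane $x_0=b_k$. Let $\mathscr D_{\eta,\rho}$ have density proportional to $p_\eta+\rho\sum_{k,a}\varphi_{k,a}$.

Fix a small $\eta$ and let $\rho\to0$. Again all global minimizers tend to $\mu^k$. Near $\mu^k$, the objective is a constant multiple of the preceding quadratic plus $\rho$ times a fixed $C^2$ function. Indeed, within the compact support the boundaries are hyperplanes that depend smoothly on the centroids. So $\mathscr D_{\eta,\rho}$ is $K$-regular for small $\rho$. Its minimizers, its Hessians and the covariance of $(Z_k)_k$ converge to those of $\mathscr D_\eta$.

For the $k$-cluster solution, only the first boundary meets the support, and it does so only in the bumps $\varphi_{k,a}$. Consequently $(L_k/\rho)_k$ converges, with its mean, to the vector with entries

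$$Y_k^\eta=\frac{\sqrt2}{h_k}\sum_a\int_{x_0=b_k}\varphi_{k,a}(x)\,\big|(\mu_1^k-x)\cdot v_1^k+(x-\mu_2^k)\cdot v_2^k\big|\,dx .$$

Here $h_k=\|\mu_1^k-\mu_2^k\|$. The vectors $v_i^k$ are jointly centered Gaussian, with the covariance of the functions $(x-\mu_i^k)\mathbf 1\{x\in C_i^k\}/\mathscr D_\eta(C_i^k)$ under $\mathscr D_\eta$.

*The limit $\eta\to0$.* The following estimates are in $L^2$. The second cell contains a single bump of radius $\eta^2$, so $v_2^k=O(\eta^2)$. The axial coordinates $(v^k_{1,0})_k$ converge jointly to a Gaussian vector $(\sigma_k\xi_k)_k$, where $\xi_k$ has unit variance. We have $\sigma_k>0$ because $r\ge2$. The transverse part of $v_1^k$ is

$$(v_1^k)'=c_k\eta\,G+O(\eta^2).$$

Here $c_k>0$ is a constant, and $G$ is the standardized Gaussian vector associated with the function $x'\mathbf 1\{x\in\text{first bump}\}$. This vector is the same for all $k$. By the symmetry $x'\mapsto-x'$, it is uncorrelated with the axial coordinates, and hence independent of them.

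In the integral against $\varphi_{k,a}$ we have $x'=\alpha_ka/\eta+O(\eta)$. The expression inside the absolute value is thus

$$-\tfrac12h_kv^k_{1,0}-\alpha_kc_k\,a\cdot G+O(\eta).$$

Choose $\alpha_k=h_k\sigma_k/(2c_k)$ and $w_k=\sqrt2/\sigma_k$. Then $(Y_k^\eta)_k$ converges, with its mean, to the vector in the lemma. □

To prove (b), approximate each $N_k$, uniformly on the unit ball, by an $L_1$ seminorm with finitely supported measure. In these measures, replace each atom $a$ by $\ell a$ and divide its mass by $\ell$. Lemma 1 shows that $(\int|\xi_k/\ell+a\cdot G|\,d\nu_k)_k$ is attainable. Now let $\ell\to\infty$. □

### 6.2 Proof of Thm. 2(a)

We solve the problem in the plane and then average over random planes. The rotation $G\cos\phi+G'\sin\phi$ used for this purpose is borrowed from the Maurey–Pisier proof of Gaussian concentration (Pisier 1986).

**Lemma 2** *Let $U,S$ be $L_1$ seminorms on $\mathbb R^2$, with averages $\bar U,\bar S$ over the unit circle. Let $f$ be the fraction of the circle on which $U\le S$. Then $\bar U\sin(\pi f/2)\le\bar S$.*

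*Proof* Assume $f>0$. The set $\{U>S\}$ is a union of open arcs that come in antipodal pairs. Each arc therefore has half-length $\theta\le\theta_*:=\pi(1-f)/2<\pi/2$.

On such an arc, let $\Pi S$ be the linear function on $\mathbb R^2$ that agrees with $S$ at the two endpoints. Since $U=S$ at the endpoints, sublinearity gives $U\le\Pi S$ on the arc.

The map $S\mapsto\Pi S-S$ is linear, so consider a single term $|a\cdot v|$ with $\|a\|=1$. It contributes nothing unless it vanishes inside the arc. If it vanishes at angle $\phi_0$ from the midpoint, its contribution to $\int_{\rm arc}(\Pi S-S)$ is

$$2\sin\theta\cos\phi_0\tan\theta-(2-2\cos\theta\cos\phi_0)=2\Big(\frac{\cos\phi_0}{\cos\theta}-1\Big)\le2\Big(\frac1{\cos\theta_*}-1\Big).$$

The term has two zeros on the circle, and its integral over the circle is $4$. Summing over arcs and integrating over $a$ gives $\bar U-\bar S\le(1/\cos\theta_*-1)\bar S$. Since $\cos\theta_*=\sin(\pi f/2)$, the lemma follows. □

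Let $G'$ be an independent copy of $G$. Apply the lemma to the restrictions of $U$ and $S$ to $\phi\mapsto G\cos\phi+G'\sin\phi$. Each point of this curve is standard Gaussian, and $\sin(\pi f/2)\ge f$. Hence

$$\Pr(U\le S)=\mathbb Ef\le\mathbb E[\bar S/\bar U].$$

Let $\nu_U,\nu_S$ be the measures of $U,S$ on the sphere, and put $\zeta=G+iG'$. Then $\bar U=\frac2\pi\int|a\cdot\zeta|\,d\nu_U(a)$, and similarly for $\bar S$. By the convexity of $x\mapsto1/x$,

$$\mathbb E[\bar S/\bar U]\le s\sup_{\|a\|=\|b\|=1}\mathbb E\frac{|b\cdot\zeta|}{|a\cdot\zeta|}.$$

With $c=a\cdot b$, the last ratio has the law of $|c+\sqrt{1-c^2}\,w|$, where $w$ is a quotient of two independent standard complex Gaussians. The argument of $w$ is uniform and independent of $|w|$, and $\mathbb E|w|=\mathbb E|w|^{-1}=\pi/2$. Two uses of the concavity of the square root give

$$\mathbb E\big|c+\sqrt{1-c^2}\,w\big|\le\mathbb E\sqrt{|w|^2+c^2(1-|w|^2)}\le\mathbb E\Big[|w|+\frac{c^2}2\Big(\frac1{|w|}-|w|\Big)\Big]=\frac\pi2 .$$

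This proves (a). □

### 6.3 Proof of Thm. 2(b)

The proof has four steps.

1. We write $G=(g,y)$ and $U(g,y)=\int|g-z\cdot y|\,dQ(z)$, where $Q$ is a centered probability measure (Lemma 3).
2. The larger event $\{|g|\le S\}$ is described by the support function of a convex set $\Omega$ (Lemma 4).
3. We bound $\Pr(U\le S)$ by $\frac2\pi\arcsin s$ plus an error due to the points $z\notin\Omega$. We keep track of two negative terms along the way (Lemmas 5 and 6).
4. For every $z\notin\Omega$, one of the two negative terms outweighs the error (Lemma 7).

Write $P=\Pr(U\le S)$. If $s=0$ or $P<\kappa^2s$ there is nothing to prove, since $\kappa^2=2/\pi$ and $\arcsin s\ge s$. We therefore assume that

$$s>0,\qquad P\ge\kappa^2s, \tag{4}$$

and that $s$ is smaller than a suitable absolute constant. The letters $c,C$ denote positive absolute constants. The notation $o(1)$ denotes a quantity bounded by a function of $s$ alone that tends to $0$ with $s$. By adding a dummy coordinate, we may assume $d\ge2$.

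We use standard facts about a nonzero seminorm $N$ of a Gaussian vector. For $q\ge1$ and $\varepsilon>0$,

$$\mathbb EN^q\le C_q(\mathbb EN)^q,\qquad\Pr(N\le\varepsilon\,\mathbb EN)\le C\varepsilon. \tag{5}$$

These follow from Borell's lemma and the S-inequality; see Lemma 6 of Shamir and Tishby (2010). Also, by Jensen's inequality, replacing $G$ by an orthogonal projection of $G$ does not increase $\mathbb EN^q$. In particular, $N(e)\le\mathbb EN/\kappa$ for every unit vector $e$.

Rescale $U$ and $S$ by a common factor so that the maximum of $U$ on the unit sphere is $1$. Rotate so that it is attained at the first basis vector. Write $G=(g,y)$, with $y\in\mathbb R^{d-1}$.

**Lemma 3** *There is a probability measure $Q$ on $\mathbb R^{d-1}$ with mean zero such that*

$$U(g,y)=\int|g-z\cdot y|\,dQ(z).$$

*In particular $U\ge|g|$. With $M=\int\sqrt{1+\|z\|^2}\,dQ$, we have $\mathbb EU=\kappa M$ and $M=1+o(1)$.*

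*Proof* Write $U=\int|a_0g+a'\cdot y|\,d\nu_U(a)$ with unit vectors $a$ satisfying $a_0\ge0$. We have $U(1,0)=1$ and $U(1,\varepsilon y)\le\sqrt{1+\varepsilon^2\|y\|^2}$. The right derivative at $\varepsilon=0$ therefore gives

$$\int_{a_0>0}a'\cdot y\,d\nu_U+\int_{a_0=0}|a'\cdot y|\,d\nu_U\le0\qquad\text{for all }y .$$

Using both $y$ and $-y$, we obtain $\nu_U\{a_0=0\}=0$, and then $\int a'\,d\nu_U=0$. Let $Q$ be the image of $a_0\,d\nu_U$ under $a\mapsto-a'/a_0$. It remains only to bound $M$.

Put $r=s^{9/10}M$. Since $\mathbb ES=\kappa sM$, Eq. (5) with $q=20$ gives $\Pr(S>r)\le Cs^2$. By (4), it follows that $\Pr(U\le r)\ge cs$.

The function $U$ is 1-Lipschitz and $r\le\kappa M/2$. Gaussian concentration thus gives $\Pr(U\le r)\le e^{-\kappa^2M^2/8}$. Hence $M\le s^{-1/10}$ and $r\le s^{4/5}$.

Let $U_0(y)=U(0,y)$. Then $|U-U_0|\le|g|\le U$, so $U_0\le2U$ and $\mathbb EU_0\ge\kappa(M-1)$. If $M>1$, independence and (5) give

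$$cs\le\Pr(|g|\le r)\Pr(U_0\le2r)\le\frac{Cr^2}{M-1}.$$

Therefore $M-1\le Cs^{3/5}$. □

**Lemma 4** *There is a compact convex set $\Omega\ni0$ in $\mathbb R^{d-1}$, with support function $t$, such that*

$$\{g:|g|\le S(g,y)\}=I(y):=[-t(-y),\,t(y)].$$

*The seminorm $T(y)=\frac12(t(y)+t(-y))$ satisfies*

$$\tfrac23T\le t\le\tfrac43T,\qquad cs\le\mathbb ET\le Cs .$$

*Moreover, $\Omega$ lies in the ball of radius $Cs$ about the origin, and $\mathbb Et\le\kappa sM$.*

*Proof* Write $S=\int|b_0g+b'\cdot y|\,d\nu_S(b)$ with unit vectors $b$. The total mass of $\nu_S$ is $sM\le2s$. Put $\beta=\int|b_0|\,d\nu_S\le2s\le\frac13$.

The function $S$ is $\beta$-Lipschitz in $g$. Hence $g-S(g,y)$ is strictly increasing in $g$ and has a unique zero $t(y)\ge0$. The epigraph of $t$ is the convex cone $\{g\ge S(g,y)\}$. Thus $t$ is a nonnegative sublinear function, that is, the support function of a compact convex set containing $0$. The description of $I(y)$ follows because $S$ is even.

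The Lipschitz bound also gives $(1-\beta)t(\pm y)\le S(0,y)\le(1+\beta)t(\pm y)$. Consequently $|t-T|\le\beta T$ and $\mathbb ET\le Cs$. On the other hand, $P\le\Pr(g\in I(y))\le\kappa\,\mathbb ET$, so $\mathbb ET\ge cs$ by (4). For unit vectors $e$ we have $T(e)\le\mathbb ET/\kappa\le Cs$, which bounds the radius of $\Omega$.

To prove the last claim, fix $b$. The symmetry $y\mapsto-y$ gives

$$\mathbb E|b_0t+b'\cdot y|\le\mathbb E\max\{|b_0|T,|b'\cdot y|\}+|b_0|\beta\,\mathbb ET
=\kappa\|b'\|+\mathbb E\big(|b_0|T-|b'\cdot y|\big)_++|b_0|\beta\,\mathbb ET .$$

We claim that the middle term is at most $Csb_0^2$. This is immediate if $|b_0|\ge\frac12$. Otherwise, write $y=he+y^\perp$ with $e=b'/\|b'\|$. Since $T(e)\le\frac12$ and $\|b'\|\ge\sqrt3/2$, the term is at most

$$\mathbb E\big(|b_0|T(y^\perp)-|h|/2\big)_+\le\kappa b_0^2\,\mathbb ET(y^\perp)^2\le Cs^2b_0^2 .$$

Now integrate over $b$. Use $t(y)=S(t(y),y)$, the bound $\|b'\|\le1-b_0^2/2$, and the Cauchy–Schwarz bound $\beta^2\le2s\int b_0^2\,d\nu_S$. We obtain

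$$\mathbb Et\le\kappa sM-\Big(\frac\kappa2-Cs\Big)\int b_0^2\,d\nu_S\le\kappa sM .\qquad\square$$

The first negative term is the probability lost in passing from $\{|g|\le S\}$ to $\{U\le S\}$. Define

$$\Lambda=\Pr(|g|\le S)-P,\qquad\Delta_z(y)=\operatorname{dist}\big(z\cdot y,\,I(y)\big).$$

**Lemma 5** *There is an event $\mathcal E$, depending only on $y$, such that $\Pr(\mathcal E)=1-o(1)$ and*

$$\Lambda\ge c_1\int\mathbb E[\mathbf 1_{\mathcal E}\Delta_z]\,dQ(z),$$

*where $c_1>0$ is an absolute constant.*

*Proof* Fix $y$, and suppose that $U(g,y)\le S(g,y)$. Then $g\in I(y)$. Since $Q$ is centered,

$$2\int(z\cdot y-t(y))_+dQ\le2\int(z\cdot y-g)_+dQ=U-g\le S-g\le(1+\beta)(t(y)-g).$$

Thus $t(y)-g\ge\int(z\cdot y-t(y))_+dQ$. The corresponding inequality holds at the left endpoint of $I(y)$.

Put $\Delta=\int\Delta_z\,dQ$. The two inequalities show that the part of $I(y)$ on which $U>S$ has length at least $\min\{2T,\Delta\}$. When $T\le1$, the normal density is bounded below on $I(y)$. Hence

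$$\Lambda\ge c\,\mathbb E\big[\mathbf 1\{T\le1\}\min\{T,\Delta\}\big]. \tag{6}$$

Let $\mathcal E=\{\Delta\le T\le1\}$. Eq. (6) gives the asserted lower bound on $\Lambda$.

By (4) and Lemmas 3 and 4, we also have $\Lambda\le\kappa\,\mathbb ET-\kappa^2s\le\kappa^2s(M-1)=o(1)\,s$. So for every $\varepsilon>0$, Eqs. (5) and (6) give

$$\Pr(\mathcal E^c)\le\Pr(T>1)+\Pr(T\le\varepsilon s)+\frac{C\Lambda}{\varepsilon s}\le Cs+C\varepsilon+\frac{o(1)}\varepsilon .$$

Letting $\varepsilon$ tend to zero slowly enough gives $\Pr(\mathcal E^c)=o(1)$. □

The second negative term comes from the curvature of the normal distribution function. Define

$$H(x)=\kappa|x|-\Pr(|g|\le|x|).$$

This function is even and convex, with $H(0)=0$ and $H'(x)=\kappa(1-e^{-x^2/2})$ for $x\ge0$. In particular, $|H'(x)|\le x^2$ for all $x$, and $H(x)\ge c|x|^3$ for $|x|\le1$. For a standard normal $h$ and $\sigma\ge0$,

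$$\mathbb EH(\sigma h)=\kappa^2(\sigma-\arctan\sigma). \tag{7}$$

Let $\chi_y$ be the affine function that agrees with $H$ at the endpoints of $I(y)$. If $I(y)=\{0\}$, take $\chi_y=0$. For each $z$, let $\tilde z$ be the nearest point of $\Omega$, and put $\delta_z=\|z-\tilde z\|$. Since $\tilde z\cdot y\in I(y)$ for every $y$, we have

$$q_z(y):=\chi_y(\tilde z\cdot y)-H(\tilde z\cdot y)\ge0 .$$

**Lemma 6** *For an absolute constant $C_1$,*

$$P\le\kappa^2\arcsin s+\int\Big[C_1s\,\delta_z\big(s+\min\{1,\delta_z\}\big)-\mathbb Eq_z-c_1\mathbb E[\mathbf 1_{\mathcal E}\Delta_z]\Big]\,dQ(z).$$

*Proof* By the symmetry $y\mapsto-y$, we have $\Pr(g\in I(y))=\mathbb E[\kappa t-H(t)]$. Lemma 4 then gives

$$P\le\kappa^2s\int\sqrt{1+\|z\|^2}\,dQ-\mathbb EH(t)-\Lambda. \tag{8}$$

Write $t_\pm=t(\pm y)$. Since $H$ increases on $[0,\infty)$,

$$\chi_y(0)=\frac{t_-H(t_+)+t_+H(t_-)}{t_++t_-}\le\frac{H(t_+)+H(t_-)}2 .$$

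The slope of $\chi_y$ is at most $CT^2$ in absolute value. Because $Q$ is centered, the vector $\bar z=\int\tilde z\,dQ$ has norm at most $\int\delta_z\,dQ$. Using (5) and the Cauchy–Schwarz inequality,

$$\int\mathbb E\chi_y(\tilde z\cdot y)\,dQ=\mathbb E\chi_y(\bar z\cdot y)\le\mathbb EH(t)+Cs^2\int\delta_z\,dQ .$$

By (7), this says that

$$\mathbb EH(t)\ge\int\Big[\kappa^2\big(\|\tilde z\|-\arctan\|\tilde z\|\big)+\mathbb Eq_z-Cs^2\delta_z\Big]dQ. \tag{9}$$

Next, since $\|\tilde z\|\le Cs$,

$$\sqrt{1+\|z\|^2}\le\sqrt{1+\|\tilde z\|^2}+\delta_z\big(Cs+\min\{1,\delta_z\}\big). \tag{10}$$

Finally, for every $\sigma\ge0$,

$$s\sqrt{1+\sigma^2}-\sigma+\arctan\sigma\le\arcsin s. \tag{11}$$

Indeed, with $\sigma=\tan\phi$ and $s=\sin\theta$, Eq. (11) reads $\sin\theta-\sin\phi\le(\theta-\phi)\cos\phi$. This is the concavity of the sine on $[0,\pi/2]$.

Substitute (9), (10) and Lemma 5 into (8), and apply (11) with $\sigma=\|\tilde z\|$. □

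**Lemma 7** *If $s$ is smaller than an absolute constant, the integrand in Lemma 6 is nonpositive for every $z$.*

*Proof* Assume $\delta=\delta_z>0$, since otherwise the claim is clear. Put $u=(z-\tilde z)/\delta$. As $\tilde z$ is the nearest point of $\Omega$, we have $t(u)=\tilde z\cdot u=z\cdot u-\delta$. Let $\omega(y)=t(y)-z\cdot y$. Sublinearity of $t$ gives

$$\omega(y+ru)\le\omega(y)-r\delta\qquad\text{for all }r\ge0. \tag{12}$$

Let $A\ge3$ be an absolute constant, which will be fixed in the first case below.

*Case 1: $\Pr(\omega(y)\ge A\delta)>9/10$.* By (5), Markov's inequality and Lemma 4, there are absolute constants $c_2,C_2$ with $\Pr(c_2s\le T\le C_2s)\ge9/10$. So with probability at least $1/2$, all of the following hold:

$$\omega(y)\ge A\delta,\qquad\omega(-y)\ge A\delta,\qquad|u\cdot y|\le2,\qquad c_2s\le T\le C_2s .$$

Since $\omega(y)+\omega(-y)=2T$, this forces $\delta\le C_2s$. The positive term of the integrand is then at most $C_3s^2\delta$, where $C_3$ does not depend on $A$.

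On the same event, $\tilde z\cdot y=z\cdot y-\delta\,u\cdot y$ is at distance at least $(A-2)\delta$ from both endpoints of $I(y)$. The function $\chi_y-H$ is concave on $I(y)$ and vanishes at its endpoints. Its value at $0$ is at least $H(2T/3)\ge cT^3$. Hence

$$q_z(y)\ge cT^3\,\frac{(A-2)\delta}{4T/3}.$$

It follows that $\mathbb Eq_z\ge c_3(A-2)s^2\delta$, where $c_3$ does not depend on $A$. Fix $A$ so that $c_3(A-2)\ge C_3$. The integrand is then nonpositive.

*Case 2: $\Pr(\omega(y)<A\delta)\ge1/10$.* Write $y=hu+y^\perp$. By (12), if $\omega(y)<A\delta$ and $h\le2$, then $\omega(y^\perp+2u)<A\delta$. This last event depends only on $y^\perp$, and it has probability at least $1/10-\Pr(h>2)\ge1/20$.

If it occurs and $h\ge A+3$, then (12) gives $\omega(y)<-\delta$, so $\Delta_z(y)\ge\delta$. By independence,

$$\Pr(\Delta_z\ge\delta)\ge\varepsilon_A:=\tfrac1{20}\Pr(h\ge A+3).$$

For small $s$, Lemma 5 gives $\Pr(\mathcal E^c)\le\varepsilon_A/2$. Therefore $c_1\mathbb E[\mathbf 1_{\mathcal E}\Delta_z]\ge c_1\varepsilon_A\delta/2$. The positive term of the integrand is at most $2C_1s\delta$, so the integrand is nonpositive once $s\le c_1\varepsilon_A/(4C_1)$. □

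Lemmas 6 and 7 give $P\le\frac2\pi\arcsin s$, which completes the proof of Thm. 2. □

### 6.4 Proof of Thm. 3

By Thm. 1(a) and the portmanteau theorem, every admissible setting satisfies

$$\limsup_m\Pr(\hat\theta_{k_s}\ge\hat\theta_{k_u})\le\Pr(L_{k_u}\le L_{k_s}). \tag{13}$$

Thm. 2 now gives the upper bounds in (a) and (b), with $R_0=1/s_0$.

In the other direction, let $(Y_k)$ be attainable, with $\mathbb EY_{k_u}>R\,\mathbb EY_{k_s}$. Distributions far enough along the approximating sequence satisfy the constraint in the definition of $\mathrm{err}(R)$. Apply the portmanteau theorem for open sets, first as $m\to\infty$ and then along the sequence. This gives

$$\mathrm{err}(R)\ge\Pr(Y_{k_u}<Y_{k_s}). \tag{14}$$

*The lower bound in (a) and (b).* Take $0<\sigma<\sigma'$ with $\sqrt{1+\sigma^2}>R\sigma'$. Apply Lemma 1 with $d=1$ and $K=\max\{k_s,k_u\}$. Let $\nu_{k_u}$ have mass $\frac12$ at each of $\pm\sigma$, let $\nu_{k_s}$ have mass $1/\ell$ at $\ell\sigma'$, and let the other measures vanish. Letting $\ell\to\infty$ shows that

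$$Y_{k_u}=\max\{|\xi_{k_u}|,\sigma|G|\},\qquad Y_{k_s}=\sigma'|G|$$

are coordinates of a vector attainable in $\mathbb R^2$. The ratio of their means is $\sqrt{1+\sigma^2}/\sigma'>R$, and $\Pr(Y_{k_u}<Y_{k_s})=\frac2\pi\arctan\sigma'$. Both $\sigma$ and $\sigma'$ can be taken arbitrarily close to $(R^2-1)^{-1/2}$. So (14) gives $\mathrm{err}(R)\ge\frac2\pi\arcsin\frac1R$.

*Part (c).* Suppose $\mathbb EU\ge R\,\mathbb ES$ and $\mathbb EU>0$. For every $q>1$, Hölder's inequality and (5) give

$$(1-1/R)\,\mathbb EU\le\mathbb E\big[U\,\mathbf 1\{U>S\}\big]\le C_q\,\mathbb EU\cdot\Pr(U>S)^{1-1/q}.$$

By (13), we get $1-\mathrm{err}(R)\ge c_q(R-1)^{q/(q-1)}$ for $1<R\le2$.

For the converse, we construct two seminorms that differ only on a narrow cone. We represent a bump function as an integral of absolute values of affine functions, as Ongie et al. (2020) do for neural networks. Fix an odd $d\ge3$; constants may now depend on $d$. Take a smooth function $\varphi\ge0$ on $\mathbb R^d$, supported in the unit ball and equal to $1$ on the ball of radius $\frac12$.

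In odd dimensions, Radon inversion (Helgason 1999) states that

$$\varphi(x)=c_d\int_{\|a\|=1}(\partial_b^{d-1}\mathcal R\varphi)(a,a\cdot x)\,da ,$$

where $\mathcal R\varphi(a,b)$ is the integral of $\varphi$ over the hyperplane $a\cdot x=b$. Also, every smooth compactly supported function $f$ on the line satisfies $f(x)=\frac12\int|x-b|f''(b)\,db$. Together these give a bounded function $w$ such that

$$\varphi(x)=\int_{\|a\|=1}\int_{-1}^1|a\cdot x-b|\,w(a,b)\,db\,da .$$

For $0<r<1$, let $U(g,y)$ and $S(g,y)$ be the integrals of $|a\cdot y-rbg|$ against the positive and negative parts of $w$, respectively. These are $L_1$ seminorms on $\mathbb R^{d+1}$, with $\mathbb ES\le C$ and

$$U-S=r|g|\,\varphi\Big(\frac y{rg}\Big)\ge0\qquad(g\neq0).$$

Hence $\Pr(U>S)\le\Pr(\|y\|\le r|g|)\le Cr^d$. The event $\{|g|\ge1,\ \|y\|\le r/2\}$ shows that $\mathbb EU-\mathbb ES\ge cr^{d+1}$.

For $R$ close to $1$, we can therefore choose $r$ of order $(R-1)^{1/(d+1)}$ so that $\mathbb EU>R\,\mathbb ES$. Multiply $S$ by a factor slightly larger than $1$, preserving this inequality. Since $U>0$ almost surely, the ties become strict inequalities. Thm. 1(b) and (14) now give

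$$1-\mathrm{err}(R)\le C_d(R-1)^{d/(d+1)} .$$

As $q$ and $d$ can be arbitrarily large, (c) follows. □

### 6.5 Proof of Thm. 4

The upper bound follows from Thm. 3(a) and a union bound.

For the lower bounds, let $a_1,\dots,a_J$ be unit vectors in the plane at angles $i\pi/J$. Fix $0<\theta\le\pi/(2J)$, and define

$$S(v)=\|v\|,\qquad U_i(v)=\max\Big\{\|v\|,\frac{|a_i\cdot v|}{\sin\theta}\Big\}.$$

These are norms on $\mathbb R^2$, and hence $L_1$ seminorms. Averaging over the circle gives

$$\frac{\mathbb EU_i}{\mathbb ES}=\frac2\pi(\theta+\cot\theta).$$

The equality $U_i=S$ holds on the directions within angle $\theta$ of the line orthogonal to $a_i$. These $J$ sets have disjoint interiors, so $\Pr(\min_iU_i\le S)=2J\theta/\pi$.

Suppose that $\frac2\pi(\theta+\cot\theta)>R$. Enlarge $S$ slightly, assign it to $k_s$, and assign the $U_i$ to the other candidates. By Thm. 1(b), the resulting vector is attainable in $\mathbb R^3$. The argument for (14) then gives $\mathrm{err}_J(R)\ge2J\theta/\pi$.

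The choice $\theta=\pi/(2J)$ proves that $\mathrm{err}_J(R)=1$ in the stated range. For the general bound, take $\theta=\min\{\pi/(2J),\,2/(\pi R)\}$. This choice is allowed because $\theta\cot\theta\ge\cos\theta>1-\theta^2$, so that $\theta+\cot\theta>1/\theta$. □

## 7 Conclusions

Under the assumptions of Shamir and Tishby, the logarithm in their reliability bound can be removed, and the remaining order $1/R$ cannot be improved. For large $R$, the exact worst case is $\frac2\pi\arcsin\frac1R$, and it is approached with planar data. With several candidates, the margin needed for a reliable choice grows linearly with their number.

These results concern a single split, with the sample size tending to infinity for each fixed distribution. They are worst-case statements, and the distributions that approach the bounds are designed for the purpose. Two questions remain open. We have not found the smallest $R_0$ for which the arcsine formula holds, nor the exact value of $\mathrm{err}(R)$ below it. We also do not know the sharp form of Thm. 2 for arbitrary seminorms, since our proofs use the $L_1$ structure that clustering boundaries provide.
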